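# The Exact Error Exponent of Finite-Order and Finite-Aperture Prefilters for Bandlimited Representation Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Representation coefficients of an analog signal are usually computed from uniform samples taken behind a prefilter. For a given prefilter, the minimax processing of the samples is known. We determine how small the minimax error can be made by choosing the prefilter. The input is any finite-energy signal, the device is time invariant, the samples are noiseless and of unit spacing, and the analysis functions are bandlimited to $[-B,B]$ with $B<\pi$. We prove that the least worst-case error over rational filters of order $n$, and the least over kernels supported on $n$ sampling intervals, both equal $e^{-\rho n}$ up to factors depending only on $B$. The exponent $\rho$ is an explicit integral of Legendre functions, and equals $\pi^2/4$ at twofold oversampling. It is also the optimal exponent for gridding kernels of the nonuniform fast Fourier transform in exact arithmetic. For every $B$, it exceeds the exponents of the elliptic filter and of the Kaiser–Bessel kernel, as well as any exponent that the Riemann sum can reach with a finite aperture.

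## I. Introduction

A digital system that needs the inner products $\langle w,x\rangle$ of an analog signal $x$ has access only to the output of an acquisition device. Dvorkind, Kirshner, Eldar and Porat [1] found the minimax approximation of such coefficients from generalized samples, and compared it with the customary Riemann sum. Their examples are an averaging window and an RC circuit. These are the simplest members of the two families used in practice: devices of finite aperture and devices of finite order.

Once the processing is optimal, the remaining error is due to the device alone. It vanishes only if the analysis functions lie in the sampling space [1, Theorem 1]. For bandlimited analysis functions, neither family can meet this condition. We therefore ask how much accuracy $n$ poles, or an aperture of $n$ sampling intervals, can provide.

For finite order, the classical design is the elliptic filter, which rests on Zolotarev's extremal rational functions [2]. Gonchar [3] related extremal problems of this kind to the capacity of a condenser. That theory compares the largest gain in the stopband with the smallest gain in the passband. Digital correction weakens the requirement, since the gain at each frequency then has to dominate only the gains at its own aliases. The classical lower bounds do not cover this freedom.

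For finite aperture, optimal kernels are known in the limit of infinite oversampling [4]. At a fixed oversampling ratio, the problem is that of choosing the gridding kernel of the nonuniform fast Fourier transform (NUFFT) [5]. The standard Kaiser–Bessel kernel of width $n$ has error $\exp(-\pi n\sqrt{1-B/\pi})$, up to algebraic factors [6], [7]. Barnett [8] proved rates arbitrarily close to this one for the exponential-of-semicircle kernel. He observed that these kernels and the prolate spheroidal function appear to share an optimal rate. Kernels have also been optimized numerically at fixed widths [9], [10]. To our knowledge, the optimal exponent has not been determined for any oversampling ratio.

We solve both problems up to a constant factor, and find that they have the same answer, $e^{-\rho n}$. The main observation concerns the condenser whose plates are the band and the union of its aliases. When its equilibrium charge is folded modulo $2\pi$, it cancels exactly. This charge therefore does not detect any digital filter, and yields a lower bound that holds under arbitrary correction. The same periodicity shows that an aperture of length $n$ is worth no more than $n$ poles.

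Several tools come from earlier work. Testing a rational function against an equilibrium charge is the method of [3]. The electrostatics of a periodic array of strips is known from the theory of surface acoustic waves [11]. Our placement of zeros adapts an argument of Christiansen, Simon and Zinchenko [12]; see [13] for rational functions. The passage from a rational filter to a compactly supported kernel uses exponential B-splines [14].

The paper is organized as follows. Section II collects preliminaries, and Section III states the problem and the main theorem. Section IV proves the lower bound, and Section V constructs devices that match it. Section VI treats smooth inputs and gridding. Section VII compares the result with the standard methods.

## II. Mathematical Preliminaries

We write $\hat x(\omega)=\int x(t)e^{-j\omega t}dt$. Inner products and norms are those of $L_2(\mathbb R)$, and $P_{\mathcal A}$ is the orthogonal projection onto $\mathcal A$. Fix $0<B<\pi$ and define
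$$E=[-B,B],\qquad F=\bigcup_{k\ne0}(E+2\pi k),\qquad K=E\cup F,\qquad D=\mathbb C\setminus F .$$
Thus $E$ is the band and $F$ consists of its aliases. The letter $C$ denotes positive constants that depend only on $B$. The Riesz measure of a function $u$ is $-\Delta u/2\pi$.

We use three standard facts of potential theory [15].

**(P1)** Let $\Omega\subset\mathbb C$ be open, with a complement that contains an interval. If $u$ is subharmonic and bounded above on $\Omega$, and $\limsup u\le0$ at every finite boundary point, then $u\le0$.

**(P2)** The domain $D$ has a symmetric Green function $G\ge0$, and $G(z,t)+\log|z-t|$ is smooth on $D\times D$. The function $G(\cdot,t)$ is bounded outside any neighborhood of $t$ and tends to zero on $F$. If $u$ is bounded and superharmonic on $D$, with Riesz measure $\nu$, and tends to zero on $F$, then $u=\int_D G(\cdot,t)\,d\nu(t)$. The last statement is the Riesz decomposition combined with (P1).

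**(P3)** Let $d\alpha(\eta)=d\eta/(\pi\sqrt{1-\eta^2})$ on $(-1,1)$. The function
$$\Lambda(\zeta)=\log\bigl|\zeta+\sqrt{\zeta^2-1}\bigr|=\log2+\int\log|\zeta-\eta|\,d\alpha(\eta)$$
is continuous, vanishes on $[-1,1]$, and is positive and harmonic elsewhere. It satisfies $\Lambda(\zeta)\ge\log|\zeta|$, and $\Lambda(\zeta)\le\log|2\zeta|$ for real $|\zeta|\ge1$.

## III. Problem Formulation

A device is described by a nonzero $s\in L_2$. It produces the samples $c[k]=\langle s(\cdot-k),x\rangle$, $k\in\mathbb Z$. Let $\mathcal S$ be the closed span of the functions $s(\cdot-k)$. For an integer $n\ge1$ we consider two classes:

- $\mathcal R_n$ consists of those $s$ for which $\hat s$ is rational with at most $n$ poles, counted with multiplicity.
- $\mathcal A_n$ consists of those $s$ that vanish outside an interval of length $n$.

Complex and noncausal devices are allowed.

The minimax approximation of $\langle w,x\rangle$ is $\langle w,P_{\mathcal S}x\rangle$ [1]. Its worst error over $\|x\|\le1$ is $\|P_{\mathcal S^\perp}w\|$. No processing does better, because every multiple of $P_{\mathcal S^\perp}w$ has zero samples. Let $\mathcal W$ be the space of functions bandlimited to $E$, and define
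$$\mathcal E(s)=\sup\{\|P_{\mathcal S^\perp}w\|:\ w\in\mathcal W,\ \|w\|=1\}.$$
Since $\mathcal E(s)=\|P_{\mathcal W}P_{\mathcal S^\perp}\|$, this is also the minimax $l_2$ error for the whole coefficient sequence of $x$ in any orthonormal basis of $\mathcal W$. The input $x$ is not assumed to be bandlimited.

In both classes $\hat s\neq0$ almost everywhere, so we may define the aliasing ratio
$$A_s(\omega)=\frac{\bigl(\sum_{k\ne0}|\hat s(\omega+2\pi k)|^2\bigr)^{1/2}}{|\hat s(\omega)|}.$$
For $w\in\mathcal W$, the distance formula of de Boor, DeVore and Ron [16] states that $\|P_{\mathcal S^\perp}w\|^2=\frac1{2\pi}\int_E|\hat w|^2A_s^2/(1+A_s^2)\,d\omega$. Hence
$$\mathcal E(s)^2=\operatorname*{ess\,sup}_{\omega\in E}\frac{A_s(\omega)^2}{1+A_s(\omega)^2}.\tag{1}$$

To describe the exponent, let
$$J_a(\beta)=\int_{-\beta}^{\beta}\frac{\cos\bigl((a-\frac12)t\bigr)}{\sqrt{\cos t-\cos\beta}}\,dt,\qquad 0\le a\le1,\quad 0<\beta<\pi .$$
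This function is positive and smooth in $a$. By the Mehler–Dirichlet formula it equals $\sqrt2\,\pi P_{-a}(\cos\beta)$, where $P_{-a}$ is the Legendre function. Define $\rho=\rho(B)$ by
$$\frac1\rho=\frac2\pi\int_0^1\sin(\pi a)\,\frac{J_a(B)}{J_a(\pi-B)}\,da .\tag{2}$$
At twofold oversampling the quotient equals one, so that $\rho(\pi/2)=\pi^2/4$.

*Theorem 1:* Let $0<B<\pi$ and $n\ge1$, and let $\mathcal C_n$ be either $\mathcal R_n$ or $\mathcal A_n$. Then
$$\frac1{\sqrt{1+e^{2\rho n}}}\ \le\ \inf_{s\in\mathcal C_n}\mathcal E(s)\ \le\ Ce^{-\rho n}.\tag{3}$$

The next two sections prove the two inequalities.

## IV. A Lower Bound for Every Device

The following lemma describes the potential obtained by holding the band at level one and grounding its aliases.

*Lemma 1:* There is a continuous function $V:\mathbb C\to[0,1]$ that equals $1$ on $E$ and $0$ on $F$, and is positive and harmonic off $K$. Its Riesz measure $d\sigma=g(t)\,dt$ is carried by $K$, and the following hold.

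(a) For all $z\in\mathbb C$,
$$V(z)=-\int\log|z-t|\,d\sigma(t),\qquad \sum_{k\in\mathbb Z}V(z+2\pi k)\le1 .$$

(b) We have $g\le0$ on $F$ and $\sigma(E)=1/\rho$. On $E$, $g(\omega)=\gamma(\omega)/\sqrt{B^2-\omega^2}$, where $\gamma$ is even, smooth and positive on the closed interval $E$.

(c) For $|\omega|<B$,
$$|g(\omega+2\pi k)|\le\frac{C}{(1+k^2)\sqrt{B^2-\omega^2}},\qquad \sum_{k\in\mathbb Z}g(\omega+2\pi k)=0 .$$

*Proof:* See Appendix I. □

By (b) and (c), every $|\sigma|$-integrable function $\Phi$ satisfies
$$\int\Phi\,d\sigma=\sum_{k\ne0}\int_E\bigl[\Phi(\omega)-\Phi(\omega+2\pi k)\bigr]\,|g(\omega+2\pi k)|\,d\omega .\tag{4}$$
The weights on the right have total mass $1/\rho$. Thus $\sigma$ compares each frequency only with its own aliases, and it annihilates bounded $2\pi$-periodic functions.

*Lemma 2:* If $s\in\mathcal R_n\cup\mathcal A_n$, then $\log|\hat s|$ is $|\sigma|$-integrable and $\int\log|\hat s|\,d\sigma\le n$.

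*Proof:* Let $R\not\equiv0$ be rational. Factoring $R$ and using Lemma 1(a) and $\sigma(\mathbb R)=0$, we obtain
$$\int\log|R|\,d\sigma=\sum_{\text{poles }z}V(z)-\sum_{\text{zeros }z}V(z)\le\sum_{\text{poles }z}V(z),\tag{5}$$
where the sums run over the finite poles and zeros. Since $V\le1$, this settles the case $s\in\mathcal R_n$.

Now let $s\in\mathcal A_n$. A translation does not change $|\hat s|$ on $\mathbb R$, so we may assume that $s$ is supported on $[0,n]$. Truncating the Fourier series of $e^ts(t)$ on this interval gives functions
$$s_N(t)=e^{-t}\sum_{|l|\le N}b_le^{2\pi jlt/n},\qquad 0\le t\le n,$$
which we extend by zero and which converge to $s$ in $L_2$. Their transforms are
$$\hat s_N(z)=\bigl(1-e^{-n(1+jz)}\bigr)\sum_{|l|\le N}\frac{b_l}{1+jz-2\pi jl/n}.$$
On $\mathbb R$, the logarithm of the modulus of the first factor is bounded and $2\pi$-periodic, so $\sigma$ annihilates it. The second factor is rational, with simple poles among the points $j+2\pi l/n$. These points form $n$ residue classes modulo $2\pi$, and by Lemma 1(a) each class contributes at most one to (5). Therefore, for large $N$,
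$$\int_E\log|\hat s_N|\,d\sigma\le n+\int_F\log|\hat s_N|\,d|\sigma| .\tag{6}$$

The functions $\hat s_N$ converge to $\hat s$ uniformly on horizontal strips. Choose a disc containing $E$ with no zero of $\hat s$ on its boundary. By Hurwitz's theorem, the zeros of $\hat s_N$ in this disc converge to those of $\hat s$, and the remaining zero-free factors converge uniformly. Also, $\zeta\mapsto\int_E\log|\omega-\zeta|\,d\sigma(\omega)$ is continuous, since $g\in L_{3/2}$. Hence the left side of (6) converges to the finite number $\int_E\log|\hat s|\,d\sigma$.

The integrands on the right are uniformly bounded above, so Fatou's lemma gives (6) for $\hat s$. In particular, the integral over $F$ is finite. □

*Theorem 2:* Let $s\in\mathcal R_n\cup\mathcal A_n$. If $|\hat s(\omega+2\pi k)|\le\varepsilon|\hat s(\omega)|$ for almost every $\omega\in E$ and all $k\ne0$, then $\varepsilon\ge e^{-\rho n}$.

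*Proof:* Take $\Phi=\log|\hat s|$ in (4). Every bracket is at least $\log(1/\varepsilon)$, so Lemma 2 gives $\rho^{-1}\log(1/\varepsilon)\le n$. □

It follows that $\operatorname{ess\,sup}_EA_s\ge e^{-\rho n}$. By (1), this is the lower bound in (3).

## V. Devices That Attain the Exponent

We construct a rational function that is bounded by one on $F$ and exponentially large on $E$, and then convert it into a filter.

### A. Placing the Poles

*Lemma 3:* For every $m\ge1$ there are distinct points $\omega_1,\dots,\omega_m\in E$, forming a set symmetric about zero, such that
$$\sum_{l=1}^mG(\omega,\omega_l)\ge\rho m-C,\qquad\omega\in E .$$

*Proof:* By Lemma 1(b), the map $\theta\mapsto\pi\rho\int_0^\theta\gamma(B\cos t)\,dt$ is smooth and odd, has a positive derivative, and commutes with translation by $\pi$. Let $\Theta$ be its inverse, and put $X(\vartheta)=B\cos\Theta(\vartheta)$. Then $X(\pi-\vartheta)=-X(\vartheta)$, and $X$ carries the measure $d\vartheta/\pi$ on $[0,\pi]$ to $\rho\,\sigma|_E$. Applying (P2) to $V$ gives
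$$\frac1\pi\int_0^\pi G(\omega,X(\vartheta))\,d\vartheta=\rho V(\omega)=\rho,\qquad\omega\in E.\tag{7}$$
Set $\vartheta_l=(2l-1)\pi/(2m)$ and $\omega_l=X(\vartheta_l)$.

The quotient
$$\Pi(\vartheta',\vartheta)=\frac{\sin\frac12(\Theta(\vartheta')-\Theta(\vartheta))}{\sin\frac12(\vartheta'-\vartheta)}$$
extends to a smooth positive function on $\mathbb R^2$, and
$$X(\vartheta')-X(\vartheta)=B\,\Pi(\vartheta',\vartheta)\,\Pi(\vartheta',-\vartheta)\,(\cos\vartheta'-\cos\vartheta).$$
Consequently
$$G(X(\vartheta'),X(\vartheta))=-\log|\cos\vartheta'-\cos\vartheta|+G_0(\vartheta',\vartheta),$$
with $G_0$ smooth.

For each term, we compare its sum over the nodes $\vartheta_l$ with $m$ times its mean over $[0,\pi]$. For $G_0$, the difference is at most $\pi\max|\partial_\vartheta G_0|$. For the logarithmic term, the mean is $\log2$, while the sum is
$$-\log\bigl|2^{1-m}\cos m\vartheta'\bigr|\ge(m-1)\log2 .$$
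The lemma now follows from (7). □

### B. Placing the Zeros

The set $F$ has infinitely many gaps, and each gap causes some loss. The next proof shows that these losses have a finite sum.

*Lemma 4:* For every $m\ge1$ there are coprime real polynomials $P$ and $Q$, with $P$ even, $Q$ even or odd, and $\deg P\le\deg Q=m$, such that $f=P/Q$ satisfies
$$|f|\le1\ \text{ on }F,\qquad |f|\ge C^{-1}e^{\rho m}\ \text{ on }E .$$

*Proof:* Take the points of Lemma 3 and put $Q(z)=\prod_l(z-\omega_l)$. The set $F'=\{1/t:t\in F\}\cup\{0\}$ is compact and symmetric. The polynomial $q(y)=\prod_l(1-\omega_ly)$ is even, and is positive on the convex hull of $F'$.

Let $p$ be the monic real polynomial of degree $m$ that minimizes $\max_{F'}|p/q|$, and let $\tau>0$ be the minimum. By Chebyshev's alternation theorem [17, Ch. 3], $p$ is unique, and there are points $y_0<\dots<y_m$ of $F'$ at which $p/q$ takes the values $\pm\tau$ alternately. By uniqueness, $p$ has the parity of $m$. Define
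$$P(z)=\tau^{-1}z^mp(1/z),\qquad f(z)=\frac{P(z)}{Q(z)}=\frac{p(1/z)}{\tau q(1/z)} .$$
Then $P$ is even, and $|f|\le1$ on $F\cup\{\infty\}$.

For each $\eta\in(-1,1)$ and $1\le l\le m$, the equation $f(z)=\eta$ has a solution $z_l(\eta)$ with $1/z_l(\eta)\in(y_{l-1},y_l)$. Since $f$ has degree at most $m$, these are all the solutions, and the degree is exactly $m$. Thus $P$ and $Q$ are coprime.

Let $\nu=\int\sum_l\delta_{z_l(\eta)}\,d\alpha(\eta)$. The set $D\cap\mathbb R$ consists of the interval $(B-2\pi,2\pi-B)$ and the gaps
$$\Gamma_k=(2\pi k+B,\ 2\pi k+2\pi-B),\qquad k\ne0,-1 .$$
The first interval contains no $z_l(\eta)$, so $|f|\ge1$ on $E$. A gap contains at most one solution for each $\eta$, because the reciprocals of two solutions are separated by a point of $F'$. Hence $\nu(\Gamma_k)\le1$.

By (P3), the function $u=\sum_lG(\cdot,\omega_l)-\Lambda\circ f$ is superharmonic on $D$, with Riesz measure $\nu|_D$. Its singularities at the $\omega_l$ cancel, it is bounded, and it tends to zero on $F$. Therefore (P2) gives
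$$u(\omega)=\int_DG(\omega,t)\,d\nu(t)\le\sum_{k\ne0,-1}\ \sup_{t\in\Gamma_k}G(\omega,t),\qquad\omega\in E.\tag{8}$$

We claim that this sum is at most $C$. On the circle $|z|=\pi$ we have $G(\omega,z)\le CV(z)$, uniformly in $\omega\in E$. By (P1), the same inequality holds outside the circle. Next, $V$ is subharmonic off $E$. For $t\in\Gamma_k$, the disc of radius $\pi-B$ about $t$ misses $E$ and lies in $T+2\pi k$, where $T$ is the rectangle $[-\pi,3\pi]\times[-\pi,\pi]$. The sub-mean-value inequality and Lemma 1(a) give
$$\sum_{k\ne0,-1}\sup_{\Gamma_k}V\le C\iint_T\sum_kV(z+2\pi k)\,dA(z)\le C ,$$
which proves the claim.

Combining (8) with (P3) and Lemma 3, we conclude that on $E$
$$\log|2f|\ge\Lambda\circ f\ge\sum_lG(\cdot,\omega_l)-C\ge\rho m-C .\qquad\square$$

### C. Realization

*Theorem 3:* For every $n\ge3$ there is a real, causal and stable filter $H$ of order at most $n$ such that, for all $\omega\in E$,
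$$\frac1{16}\le|H(j\omega)|\le1,\qquad\sum_{k\ne0}\bigl|H(j(\omega+2\pi k))\bigr|\le Ce^{-\rho n}.\tag{9}$$
There is also a real continuous function $\varphi$, supported on $[0,n]$, such that $\hat\varphi(\omega)$ is the product of $H(j\omega)$ and a $2\pi$-periodic function with no real zeros.

*Proof:* Apply Lemma 4 with $m=n-2$, and let $M=\inf_E|f|\ge C^{-1}e^{\rho n}$. The polynomial $P^2+M^2Q^2$ is even, has degree $2m$, and is positive on $\mathbb R$. It can therefore be written as $|Q_1(j\omega)|^2$, where $Q_1$ is a real polynomial of degree $m$ with all its zeros in the open left half-plane. Since $P$ is even, $P(\omega)=P_1(j\omega)$ for a real polynomial $P_1$. Set
$$H(\xi)=\frac{P_1(\xi)}{Q_1(\xi)(1+\xi)^2},\qquad\text{so that}\qquad |H(j\omega)|^2=\frac{f(\omega)^2}{f(\omega)^2+M^2}\cdot\frac1{(1+\omega^2)^2}.$$
The first factor on the right lies in $[\frac12,1]$ on $E$, and is at most $M^{-2}$ on $F$. As $\sqrt2(1+\pi^2)<16$, this proves (9).

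Let $\xi_1,\dots,\xi_n$ be the zeros of the denominator of $H$, and define
$$\hat\varphi(\omega)=H(j\omega)\prod_{l=1}^n\bigl(1-e^{\xi_l-j\omega}\bigr).$$
The product is periodic and has no real zeros. The quotient $(1-e^{\xi_l-j\omega})/(j\omega-\xi_l)$ is the transform of $e^{\xi_lt}\mathbf 1_{[0,1]}(t)$. Thus $\varphi$ is a constant multiple of $P_1(d/dt)$ applied to the convolution of these $n$ functions, and is supported on $[0,n]$. It is real because the nonreal $\xi_l$ occur in conjugate pairs. It is continuous because $\hat\varphi(\omega)=O(\omega^{-2})$. □

A periodic factor does not change the aliasing ratio. Hence the mirrored impulse response of $H$, which lies in $\mathcal R_n$, and the kernel $\varphi\in\mathcal A_n$ both satisfy $A_s\le Ce^{-\rho n}$ on $E$. By (1), this proves the upper bound in (3) for $n\ge3$. For $n\le2$ it follows from $\mathcal E\le1$. The proof of Theorem 1 is complete.

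The filter $H$ does not rely on an ill-conditioned correction. On $E$, the minimax correction has gain $|\hat s(\omega)|/\sum_k|\hat s(\omega+2\pi k)|^2$, which by (9) is at most $16$ for every $n$ and $B$.

## VI. Smooth Inputs and Gridding

### A. Sobolev Constraints

Following [1], suppose that the input satisfies
$$\frac1{2\pi}\int|\hat x|^2v\,d\omega\le1,\qquad v(\omega)=1+\omega^2+\dots+\omega^{2r}.$$
Let $\mathcal E_r(s)$ be the minimax error for this class, maximized over unit-norm $w\in\mathcal W$. The next corollary shows that no fixed degree of smoothness changes the optimal exponent.

*Corollary 1:* For every $s\in\mathcal R_n\cup\mathcal A_n$,
$$\bigl[v(B)\,(1+e^{2\rho(n+r)})\bigr]^{-1/2}\le\mathcal E_r(s)\le\mathcal E(s).$$

*Proof:* The upper bound holds because $v\ge1$. For the lower bound, multiply $\hat x$ by $\sqrt v$. This gives the $L_2$ problem for $\hat s_v=\hat s/\sqrt v$ and $\hat w_v=\hat w/\sqrt v$. The map $w\mapsto w_v$ takes $\mathcal W$ onto itself, and $\|w_v\|\ge v(B)^{-1/2}\|w\|$. Hence $\mathcal E_r(s)\ge v(B)^{-1/2}\mathcal E(s_v)$.

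Applying (5) to $1/v$ and using Lemma 2 gives $\int\log|\hat s_v|\,d\sigma\le n+r$. The proof of Theorem 2 and formula (1) then apply to $s_v$, with $n+r$ in place of $n$. □

### B. The Optimal Rate of Gridding

The NUFFT spreads irregularly placed data onto a grid with a kernel $\varphi$, applies an FFT, and rescales each frequency by a factor $\lambda(\omega)$. In $d$ dimensions and exact arithmetic, its worst-case error over the band, per unit $l_1$ norm of the data, is
$$\varepsilon(\varphi,\lambda)=\sup_{\omega\in E^d}\ \sup_{t\in\mathbb R^d}\Bigl|e^{j\omega\cdot t}-\lambda(\omega)\sum_{k\in\mathbb Z^d}e^{j\omega\cdot k}\varphi(t-k)\Bigr| .$$
Let $\varepsilon_{n,d}$ be the infimum over all functions $\lambda$ and all bounded measurable $\varphi$ supported on an axis-parallel cube of side $n$. The kernel need not be separable.

*Corollary 2:* There is a constant $C_d$, depending only on $B$ and $d$, such that for all $n\ge1$
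$$\frac1{1+e^{\rho n}}\le\varepsilon_{n,d}\le C_d\,e^{-\rho n}.$$

*Proof:* After multiplication by $e^{-j\omega\cdot t}$, the expression inside the modulus is periodic in $t$. Its Fourier coefficients are $\delta_{l,0}-\lambda(\omega)\hat\varphi(\omega+2\pi l)$, $l\in\mathbb Z^d$. If the error is $\varepsilon<1$, it follows that $\hat\varphi\ne0$ on $E^d$ and
$$|\hat\varphi(\omega+2\pi l)|\le\frac{\varepsilon}{1-\varepsilon}|\hat\varphi(\omega)|,\qquad\omega\in E^d,\ l\ne0 .$$
The restriction of $\hat\varphi$ to the first axis is the transform of a member of $\mathcal A_n$. Theorem 2 gives $\varepsilon/(1-\varepsilon)\ge e^{-\rho n}$, which is the lower bound.

For $d=1$ and $n\ge3$, take $\varphi$ from Theorem 3 and $\lambda=1/\hat\varphi$. By (9), the Fourier coefficients above have absolute sum at most $Ce^{-\rho n}$. Since the periodic function is continuous, this bounds the error. In dimension $d$, the tensor product has error at most $(1+Ce^{-\rho n})^d-1$. For $n\le2$, take $\lambda=0$. □

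## VII. Comparison with Standard Methods

### A. Elliptic Filters and Kaiser–Bessel Kernels

Let $\kappa=B/(2\pi-B)$, and let
$$\mu(\kappa)=\frac{\pi\,\mathbf K(\sqrt{1-\kappa^2})}{2\,\mathbf K(\kappa)},$$
where $\mathbf K$ is the complete elliptic integral of the first kind. The elliptic filter with band edges $B$ and $2\pi-B$ and a fixed passband ripple has exponent $\mu(\kappa)$; see [2]. The Kaiser–Bessel exponent is $\rho_{\rm KB}=\pi\sqrt{\ell}$, where $\ell=1-B/\pi$.

*Proposition 1:* For every $0<B<\pi$,
$$\rho>\mu(\kappa)>\frac{\pi^2}{2\log(4/\ell)}\ge\frac{\pi e}8\,\rho_{\rm KB}>1.06\,\rho_{\rm KB}.$$
In particular, $\rho/\rho_{\rm KB}\to\infty$ as $B\to\pi$.

*Proof:* Let $\Omega$ be the plane slit along $E$ and along the real rays $|t|\ge2\pi-B$. This ring is conformally equivalent to the annulus $1<|\zeta|<e^{\mu(\kappa)}$ [2], [18]. Let $V_0$ be the bounded harmonic function on $\Omega$ with values $1$ on $E$ and $0$ on the rays. Its Riesz mass on $E$ is $1/\mu(\kappa)$.

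By (P1), $V-V_0\ge0$ on $\Omega$. The inequality is strict, since $V>0$ on the gaps $\Gamma_k$. As $V-V_0$ vanishes on $E$, it is subharmonic but not harmonic in a neighborhood of $E$. Its Riesz mass on $E$ is therefore negative, which says that $1/\rho<1/\mu(\kappa)$.

Since $\ell=(1-\kappa)/(1+\kappa)$, the second inequality follows from the standard relations $\mu(\kappa)\mu(\ell)=\pi^2/2$ and $\mu(\ell)<\log(4/\ell)$ [18, Ch. 5]. The third follows from $\sqrt\ell\,\log(4/\ell)\le4/e$. □

### B. The Riemann Sum

The sum approach of [1] approximates $\langle w,x\rangle$ by $\sum_k\overline{w(k)}\,c[k]$. Let $\mathcal E_{\rm sum}(s)$ be its worst error over $\|x\|\le1$ and unit-norm $w\in\mathcal W$.

*Proposition 2:* Every $s\in\mathcal A_n$ satisfies
$$\mathcal E_{\rm sum}(s)\ge\frac1{Cn}\,e^{-n\log\cot(B/4)} .$$
Moreover, $\log\cot(B/4)<\rho$.

*Proof:* See Appendix II. □

Thus minimax processing gains a factor exponential in the aperture, even when the competing kernel is designed specifically for the sum.

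### C. Twofold Oversampling

For $B=\pi/2$, the exponents are as follows.

| Device and processing | Exponent |
|---|---|
| Best device of order $n$ or aperture $n$, minimax | $\pi^2/4\approx2.467$ |
| Elliptic filter, minimax | $\mu(1/3)\approx2.456$ |
| Kaiser–Bessel kernel, with correction | $\pi/\sqrt2\approx2.221$ |
| Any kernel of aperture $n$, Riemann sum | at most $\log(1+\sqrt2)\approx0.881$ |

At this ratio the elliptic exponent is within half a percent of the optimum, while the Kaiser–Bessel exponent is about ten percent below it. At the oversampling ratio $5/4$, Proposition 1 gives $\rho>1.64$, against $\rho_{\rm KB}\approx1.405$.

## VIII. Summary

We determined, up to a factor depending only on the bandwidth, the least minimax error with which bandlimited representation coefficients can be computed behind a time-invariant prefilter of given order or aperture. The two resources yield the same explicit exponent. It is attained by a stable causal filter with a bounded correction, is unchanged by Sobolev constraints of fixed order, and is also the optimal exponent of gridding.

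The constants in the upper bounds were not optimized, so the comparisons concern large $n$. Time-varying and multichannel devices, and rounding errors in gridding, were not considered.

## Appendix I
## Proof of Lemma 1

We first solve a quasi-periodic problem, as in [11], and then average over the phase. Write $z=t+jy$. For $0<a<1$ and $y\ge0$, let
$$h_a(z)=\sqrt2\,e^{jaz}\bigl(1-e^{j(z+B)}\bigr)^{-1/2}\bigl(1-e^{j(z-B)}\bigr)^{-1/2},$$
with principal roots. Then $h_a(z)^2=e^{j(2a-1)z}/(\cos z-\cos B)$ and $|h_a(z)|\le Ce^{-ay}(1+y^{-1/2})$. Fixing the signs at $z=0$ and $z=\pi$, we find
$$h_a(t)=\begin{cases}\dfrac{e^{j(a-1/2)t}}{\sqrt{\cos t-\cos B}},&|t|<B,\\[3mm] \dfrac{e^{j\pi a}\,e^{j(a-1/2)(t-\pi)}}{\sqrt{\cos B-\cos t}},&B<t<2\pi-B.\end{cases}\tag{10}$$
Both $h_a$ and $\overline{h_{1-a}}$ are multiplied by $e^{2\pi ja}$ under $z\mapsto z+2\pi$. By (10), $\overline{h_{1-a}}=h_a$ in the interior of each interval of $K$, and $\overline{h_{1-a}}=-h_a$ on $\mathbb R\setminus K$.

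Define
$$u_a(z)=\int_0^\infty\bigl(h_a+\overline{h_{1-a}}\bigr)(z+j\eta)\,d\eta .$$
This function is continuous for $y\ge0$ and harmonic for $y>0$, with
$$\partial_yu_a=-(h_a+\overline{h_{1-a}}),\qquad\partial_tu_a=j(h_a-\overline{h_{1-a}}).$$
Hence $u_a$ equals a constant $v_a$ on $E$, and equals $e^{2\pi jka}v_a$ on $E+2\pi k$. Integrating $\partial_tu_a$ from $B$ to $2\pi-B$ gives
$$(e^{2\pi ja}-1)v_a=2je^{j\pi a}J_a(\pi-B),\qquad\text{that is,}\qquad v_a=\frac{J_a(\pi-B)}{\sin\pi a}.$$

Extend $u_a$ to $\mathbb C$ as an even function of $y$. Its normal derivative vanishes on $\mathbb R\setminus K$, so it is harmonic off $K$. Its Riesz measure is $(2/\pi)h_a(t)\,dt$ on $K$. The endpoints carry no mass, since the gradient has only inverse square-root singularities there.

Now set
$$V=\int_0^1\frac{u_a}{v_a}\,da .$$
We have $|u_a/v_a|\le C(e^{-a|y|}+e^{-(1-a)|y|})$. Thus $V$ is bounded, continuous and harmonic off $K$, and $V(jy)\to0$ as $y\to\infty$. It equals $1$ on $E$ and $0$ on $F$.

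By (P1), $V$ is real and $0\le V\le1$. Likewise, every finite sum of distinct translates $V(\cdot+2\pi k)$ is at most one. Since $\mathbb C\setminus K$ is connected, $V$ is positive there. Being nonnegative and zero on $F$, it is subharmonic off $E$, so $g\le0$ on $F$.

For $|\omega|<B$, the density of the Riesz measure of $V$ is
$$g(\omega+2\pi k)=\frac{2}{\pi\sqrt{\cos\omega-\cos B}}\int_0^1e^{2\pi jka}\psi_\omega(a)\,da,\qquad \psi_\omega(a)=\frac{\sin(\pi a)\,e^{j(a-1/2)\omega}}{J_a(\pi-B)} .\tag{11}$$
The ratio $(\cos\omega-\cos B)/(B^2-\omega^2)$ is smooth and positive on $E$. For $k=0$, we may replace the exponential in $\psi_\omega$ by its real part $\cos((a-\frac12)\omega)$, which is positive and even in $\omega$. This gives the form of $g$ in (b). Integrating over $E$ and using (2) gives $\sigma(E)=1/\rho$.

The function $\psi_\omega$ is smooth on $[0,1]$ and vanishes at both endpoints. Two integrations by parts in (11) give the bound in (c). The Fourier series of $\psi_\omega$ therefore converges absolutely, and its coefficients sum to $\psi_\omega(0)=0$. This proves the identity in (c), and in particular $\sigma(\mathbb R)=0$.

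Finally, let $U(z)=-\int\log|z-t|\,d\sigma(t)$. By (c), $U$ is continuous and $|U(z)|\le C\log(2+|z|)$. The difference $V-U$ is harmonic on $\mathbb C$ and grows at most logarithmically, so it is constant. Since $\sigma(\mathbb R)=0$,
$$U(jy)=-\int\log|1+jt/y|\,d\sigma(t)\to0\qquad(y\to\infty).$$
Hence $V=U$, which completes the proof of (a). □

## Appendix II
## Proof of Proposition 2

For a given $w\in\mathcal W$, the worst error of the sum is $\|w-\sum_kw(k)s(\cdot-k)\|$. By Parseval's identity, its square is
$$\frac1{2\pi}\int_E|\hat w(\omega)|^2\sum_k|\delta_{k,0}-\hat s(\omega+2\pi k)|^2\,d\omega .$$
Put $\varepsilon=\mathcal E_{\rm sum}(s)$. Then $|\hat s-1|\le\varepsilon$ on $E$ and $|\hat s|\le\varepsilon$ on $F$. Since $\hat s$ is entire, $\varepsilon>0$.

Let $N=n\lceil2\pi/B\rceil$, $\delta=\pi/N$ and $B'=B-\delta$, so that $\delta\le B/(2n)$. The function $\Psi(z)=\hat s(z+\delta)-\hat s(z-\delta)$ satisfies $|\Psi|\le2\varepsilon$ on $K'=[-B',B']+2\pi\mathbb Z$. If $t_0$ is the midpoint of the interval supporting $s$, then $|e^{jt_0z}\Psi(z)|=O(e^{n|\operatorname{Im}z|/2})$.

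By (P3), the function
$$L(z)=\Lambda\Bigl(\frac{2\cos z-1-\cos B'}{1-\cos B'}\Bigr)$$
vanishes on $K'$ and is harmonic elsewhere, and $L(z)-|\operatorname{Im}z|$ is bounded below. Its maximum on $\mathbb R$ is $L(\pi)=2\log\cot(B'/4)$. Applying (P1) to $\log|e^{jt_0z}\Psi/(2\varepsilon)|-nL/2$ gives
$$|\Psi|\le2\varepsilon\cot^n(B'/4)\qquad\text{on }\mathbb R .$$

The difference $\hat s(2\pi)-\hat s(0)$ is a sum of $N$ values of $\Psi$ at real points. Therefore
$$1-2\varepsilon\le2N\varepsilon\cot^n(B'/4),\qquad\text{and so}\qquad\varepsilon\ge\frac{\tan^n(B'/4)}{2N+2}.$$
The function $\log\tan(\beta/4)$ is Lipschitz on $[B/2,B]$, so $\tan^n(B'/4)\ge C^{-1}\tan^n(B/4)$. This proves the first claim.

For the second claim, the ring $\Omega$ of Proposition 1 contains the annulus $B<|z|<2\pi-B$. Hence $\rho>\mu(\kappa)\ge\log(1/\kappa)$. Convexity gives $\tan(\pi\ell/4)\le\ell$, and therefore
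$$\cot\frac B4=\frac{1+\tan(\pi\ell/4)}{1-\tan(\pi\ell/4)}\le\frac{1+\ell}{1-\ell}=\frac1\kappa .\qquad\square$$
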